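# Immanant-Based Error Bounds for CUR Matrix Approximation: Dimension-Free Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In volume-sampled CUR approximation, the sampling weight and the middle factor are both computed from the intersection of the chosen rows and columns. The benefit of oversampling the rows then disappears as the matrix grows. We ask which polynomial of the intersection should replace the squared volume if the benefit is to be independent of the dimensions. The answer is a squared immanant. With $r=sk$ rows and columns, we use the immanant of the $k\times s$ rectangle and take a multiple of its logarithmic gradient as the middle factor. For generic matrices, the expected squared Frobenius error is exactly $(1+k^2/r)^2$ times a ratio of two Schur polynomials in the squared singular values. For every matrix of rank at least $k$, it is at most $(1+k^2/r)^2$ times the squared error of the best rank-$k$ approximation. We also prove a lower bound for all polynomial weights and all middle factors of effective rank $k$. In this class, the error factor $1+\varepsilon$ needs, and is achieved with, $(2+o(1))k^2/\varepsilon$ rows and columns, while oversampling the rows alone never improves on $(k+1)^2$.

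**Keywords:** CUR decomposition, oversampling, volume sampling, immanants, Schur polynomials

## 1. Introduction

### 1.1. CUR Approximation from the Intersection

Let $M\in\mathbb R^{m\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. Throughout we write $x_i=\sigma_i^2$, so that the best rank-$k$ approximation has squared Frobenius error $\sum_{i>k}x_i$. A CUR approximation has the form
$$\mathsf{CUR}=M_{:,J}\,U\,M_{I,:},$$
where $I$ and $J$ index a few rows and columns.

The best middle factor $U$ depends on every entry of $M$. Cross approximation computes $U$ from the intersection $A=M_{I,J}$ instead, and it also judges the pair $(I,J)$ by $A$, usually through its volume. We call such a method *local*. A local method can score a candidate pair and form its middle factor without singular vectors, leverage scores or any other information about $M$.

De Hoog and Hegland [1] analysed a local method with $r\ge k$ rows and $k$ columns. They draw $(I,J)$ with probability proportional to $\det(A^{\mathsf T}A)$, set $U=A^+$, and prove
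$$\mathbb E\|M-\mathsf{CUR}\|_F^2\le (k+1)\Bigl(1+k\,\frac{m-r}{m-k}\Bigr)\sum_{i>k}x_i.\tag{1}$$
For fixed $r$, the factor tends to $(k+1)^2$ as $m\to\infty$, which is its value without oversampling. This suggests the question studied here.

> *Which weight and which middle factor, both functions of the intersection alone, make oversampling effective independently of $m$ and $n$, and what is the best possible rate?*

### 1.2. Immanant Identities and Immanant Sampling

The proof of (1) has two ingredients. A local identity expresses the error through the determinant of a bordered matrix, and the Cauchy–Binet theorem sums the squared minors to an elementary symmetric polynomial $e_j(x)$.

Both ingredients extend from the sign character of the symmetric group to the characters of rectangular Young diagrams. The determinant becomes an immanant, and $e_j$ becomes a Schur polynomial. Bordering a matrix corresponds to adding one box to the diagram, and a rectangle accepts a box in only two places. A box in the first row would make the error depend on the large singular values, whereas a box in a new last row produces only the tail. Our middle factor cancels the first contribution exactly.

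### 1.3. Earlier Work and Recent Advances

Skeleton approximation was developed by Goreinov, Tyrtyshnikov and Zamarashkin [2], and volume sampling by Deshpande, Rademacher, Vempala and Wang [3]. Zamarashkin and Osinsky [4] showed that a volume-sampled $k\times k$ intersection with $U=A^{-1}$ has expected squared error at most $(k+1)^2e_{k+1}(x)/e_k(x)$. Cortinovis and Kressner [5] derandomised this result. Using it at order $2k-1$, together with an inequality of Guruswami and Sinop [6], gives the factor $4k$ relative to rank $k$. Larger intersections make that bound worse.

The factor $1+\varepsilon$ was reached by Drineas, Mahoney and Muthukrishnan [7], and with $O(k/\varepsilon)$ rows and columns by Boutsidis and Woodruff [8]. These methods are not local, since their middle factors use leverage scores or projections of the whole matrix.

Local methods that oversample on both sides have been based on the projective volume and a truncated pseudoinverse. They have dimension-free guarantees in the Chebyshev norm [9, 10], and in the Frobenius norm on average over random singular vectors [11]. We know of no published worst-case Frobenius bound for a local method whose factor tends to one independently of the dimensions.

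The weak effect of oversampling is known for volume sampling followed by ordinary least squares. See Dereziński, Warmuth and Hsu [12], and Rhee, Byun and Seo [13] for the sharp form. Those lower bounds concern one weight and one estimator, while ours allows both to vary.

Immanants are due to Littlewood and Richardson [14], and Diaconis and Evans [15] used them to define point processes. The representation theory we use is classical. Its application to matrix approximation appears to be new.

### 1.4. Contributions and Organisation

**Local Error Analysis:** Let $r=sk$, and let $f$ be the immanant of the partition $(s^k)$, which has $k$ parts equal to $s$. Section 2 proves a bordered identity for the middle factor
$$U=\frac{\nabla f(A)^{\mathsf T}}{s\,f(A)}.$$

**Global Probabilistic Analysis:** Section 3 shows that sampling with weight $f(A)^2$ gives
$$\mathbb E\|M-\mathsf{CUR}\|_F^2\le\Bigl(1+\frac{k^2}{r}\Bigr)^2\,\frac{S_{(s^k,1)}(x)}{S_{(s^k)}(x)}\le\Bigl(1+\frac{k^2}{r}\Bigr)^2\sum_{i>k}x_i,$$
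where $S_\lambda$ is a Schur polynomial. The first inequality is an equality for generic $M$. The case $s=1$ is the theorem of [4].

**Lower Bounds:** Section 4 considers an arbitrary nonnegative polynomial weight and an arbitrary middle factor of effective rank at most $k$ (Definition 4). This class contains both the method of [1] and ours. Within it, immanant sampling is optimal up to a factor of two in $r$, asymptotically optimal as $r/k^2\to\infty$, and exactly optimal for $k=1$. With only $k$ columns, no such method has a dimension-free factor below $(k+1)^2$.

## 2. Local error analysis for CUR

Fix integers $k,s\ge1$ and put
$$r=sk,\qquad \lambda=(s^k),\qquad \lambda^+=(s^k,1).$$
We study a base matrix $A\in\mathbb R^{r\times r}$ and its bordered extension
$$X=\begin{bmatrix}A&b\\ c^{\mathsf T}&d\end{bmatrix}.$$
If $X$ arises from $A=M_{I,J}$ by appending row $i$ and column $j$ of $M$, then
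$$(M-\mathsf{CUR})_{ij}=d-c^{\mathsf T}Ub.$$
Section 2.1 defines $U$, Section 2.2 evaluates this residual, and Section 2.3 sums its square.

### 2.1. Immanants and the middle factor

For an element $z=\sum_\pi z_\pi\pi$ of the real group algebra of the symmetric group $\mathfrak S_r$, write
$$z[A]=\sum_{\pi\in\mathfrak S_r}z_\pi\prod_{a=1}^rA_{\pi(a),a}.$$
For a partition $\mu$ of $r$, let $V_\mu$ be the irreducible representation, $\chi_\mu$ its character (extended linearly), and $\delta_\mu$ its dimension. Put
$$P_\mu=\frac{\delta_\mu}{r!}\sum_\pi\chi_\mu(\pi)\,\pi.$$
The same notation is used for $\mathfrak S_{r+1}\supset\mathfrak S_r$. We need three standard facts [16, 17].

**(F1)** The element $P_\mu$ is central. It acts as the identity on $V_\mu$ and as zero on the other irreducible representations.

**(F2)** If $\mu$ is a partition of $r+1$, the restriction of $V_\mu$ to $\mathfrak S_r$ is the direct sum of the $V_\nu$, each occurring once, where $\nu$ is obtained by removing one box from $\mu$. If this box lies in row $i$ and column $j$, the Jucys–Murphy element $\Theta=\sum_{a=1}^r(a,r+1)$ acts on the summand $V_\nu$ as the scalar $j-i$.

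**(F3)** Let $\mathfrak S_r$ act on $(\mathbb R^n)^{\otimes r}$ by permuting the factors. If $Y\in\mathbb R^{n\times n}$ has eigenvalues $y$, then
$$\operatorname{tr}(Y^{\otimes r}z)=\sum_\mu\chi_\mu(z)\,S_\mu(y).$$
Here $S_\mu(y)$ is the sum of $\prod_{\text{boxes}}y_{\text{entry}}$ over all tableaux of shape $\mu$ with weakly increasing rows and strictly increasing columns.

**Definition 1 (Immanant middle factor).** Let $f(A)=P_\lambda[A]$, and let $\nabla f(A)$ be the matrix of its partial derivatives. Where $f(A)\ne0$, set
$$U(A)=\frac{\nabla f(A)^{\mathsf T}}{s\,f(A)}.\tag{2}$$

The polynomial $f$ is a constant multiple of the immanant of $\lambda$, and the constant plays no role. For $s=1$ it is the determinant, and $U=A^{-1}$. For $k=1$ it is the permanent. For example, $k=1$ and $s=2$ give
$$U=\frac1{2(A_{11}A_{22}+A_{12}A_{21})}\begin{bmatrix}A_{22}&A_{12}\\A_{21}&A_{11}\end{bmatrix}.$$

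**Proposition 1 (Equal leverages).** *Every diagonal entry of $AU(A)$ equals $1/s$. In particular, $\operatorname{tr}(AU(A))=k$.*

*Proof.* Since $f$ is linear in row $a$, we have $\sum_eA_{ae}\,\partial f/\partial A_{ae}=f(A)$. ∎

The fit thus has $k$ degrees of freedom, shared equally among the $r$ rows.

### 2.2. An immanant identity for bordered matrices

**Proposition 2 (Bordered identity).** *For all $A,b,c,d$,*
$$d\,f(A)-\frac1s\,b^{\mathsf T}\nabla f(A)\,c=\Bigl(1+\frac ks\Bigr)(P_\lambda P_{\lambda^+})[X].\tag{3}$$

When $f(A)\neq0$, the left side is $f(A)\,(d-c^{\mathsf T}Ub)$. For $s=1$, the identity is the Schur complement formula.

*Proof.* Permutations in $\mathfrak S_r$ fix $r+1$, so $P_\lambda[X]=d\,f(A)$.

Multiplying on the right by the transposition $(a,r+1)$ amounts to exchanging columns $a$ and $r+1$ of $X$. Hence $(P_\lambda\cdot(a,r+1))[X]$ is $c_a$ times the value of $f$ at the matrix $A$ with column $a$ replaced by $b$. By linearity in that column, this equals $c_a\sum_eb_e\,\partial f/\partial A_{ea}$. Summing over $a$ shows that the left side of (3) is $(P_\lambda(1-\Theta/s))[X]$.

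It remains to prove
$$P_\lambda(1-\Theta/s)=(1+k/s)\,P_\lambda P_{\lambda^+}.$$
We compare the two sides in each irreducible representation $V_\mu$ of $\mathfrak S_{r+1}$. By (F1) and (F2), both vanish unless $\mu$ is $\lambda$ with one box added. There are two such partitions.

- If the box is in position $(1,s+1)$, then $\Theta$ acts on the summand $V_\lambda$ as $s$. Both sides vanish.
- If the box is in position $(k+1,1)$, then $\mu=\lambda^+$ and $\Theta$ acts on $V_\lambda$ as $-k$. Both sides act as $(1+k/s)P_\lambda$. ∎

### 2.3. Tensor powers and a Cauchy–Binet analogue

From now on, $I$ and $J$ are ordered tuples of indices, with repetition allowed.

**Proposition 3 (Summation identities).** *For $M\in\mathbb R^{m\times n}$,*
$$\sum_{I\in[m]^r,\;J\in[n]^r}f(M_{I,J})^2=\delta_\lambda S_\lambda(x),$$
$$\sum_{I\in[m]^{r+1},\;J\in[n]^{r+1}}(P_\lambda P_{\lambda^+})[M_{I,J}]^2=\delta_\lambda S_{\lambda^+}(x).$$

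*Proof.* Permutations act on tensors as orthogonal matrices, and $\chi_\mu(\pi)=\chi_\mu(\pi^{-1})$. By (F1), $P_\lambda$ and $P_{\lambda^+}$ therefore act as commuting orthogonal projections.

Let $z=P_\lambda$ with $N=r$, or $z=P_\lambda P_{\lambda^+}$ with $N=r+1$. The $(I,J)$ entry of $M^{\otimes N}z$ is $z[M_{I,J}]$. By (F3),
$$\sum_{I,J}z[M_{I,J}]^2=\|M^{\otimes N}z\|_F^2=\operatorname{tr}\bigl((M^{\mathsf T}M)^{\otimes N}z\bigr)=\sum_\mu\chi_\mu(z)S_\mu(x).$$
In the first case only $\mu=\lambda$ contributes, and $\chi_\lambda(z)=\delta_\lambda$. In the second case only $\mu=\lambda^+$ contributes. There $z$ projects onto the summand $V_\lambda$, so its trace is again $\delta_\lambda$. ∎

The matrix $M^{\otimes r}P_\lambda$ plays the role that the compound matrix $C_k(M)$ has in [1].

## 3. Main results for general matrices

### 3.1. Local schemes and immanant sampling

**Definition 2 (Local scheme).** A *local scheme* of size $r\times r'$ consists of a nonzero polynomial $w\ge0$ on $\mathbb R^{r\times r'}$ and a map $A\mapsto U(A)\in\mathbb R^{r'\times r}$, defined where $w(A)>0$. No regularity of this map is assumed. For a matrix $M$, put
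$$\zeta(M)=\sum_{I\in[m]^r,\;J\in[n]^{r'}}w(M_{I,J}).$$
If $\zeta(M)>0$, the scheme draws $(I,J)$ with probability $w(M_{I,J})/\zeta(M)$ and returns $M_{:,J}\,U(M_{I,J})\,M_{I,:}$. Its *error factor* for rank $k$ is the least $\kappa\le\infty$ such that
$$\mathbb E\|M-\mathsf{CUR}\|_F^2\le\kappa\sum_{i>k}x_i$$
for all such $M$, of all dimensions.

**Definition 3 (Immanant sampling).** *Immanant sampling* of shape $\lambda=(s^k)$ is the $r\times r$ local scheme with $w=f^2$ and middle factor (2).

By Proposition 3, its normalisation factor is $\zeta(M)=\delta_\lambda S_\lambda(x)$. This is positive exactly when $\operatorname{rank}M\ge k$.

### 3.2. Expected error under immanant sampling

**Theorem 1 (Schur polynomial error formula).** *Let $\operatorname{rank}M\ge k$. Immanant sampling of shape $\lambda=(s^k)$ satisfies*
$$\mathbb E\|M-\mathsf{CUR}\|_F^2\le\Bigl(1+\frac ks\Bigr)^2\frac{S_{\lambda^+}(x)}{S_\lambda(x)}.\tag{4}$$
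*Equality holds for all $M$ outside a proper algebraic subset of $\mathbb R^{m\times n}$.*

*Proof.* Let $g(I,J,i,j)$ denote the left side of (3) for $X=M_{(I,i),(J,j)}$. If $f(M_{I,J})\ne0$, then $g=f(M_{I,J})\,(M-\mathsf{CUR})_{ij}$. Thus
$$\zeta(M)\,\mathbb E\|M-\mathsf{CUR}\|_F^2=\sum_{I,J:\;f(M_{I,J})\ne0}\ \sum_{i,j}g^2\;\le\;\sum_{I,J}\sum_{i,j}g^2.$$
By Propositions 2 and 3, the last sum is $(1+k/s)^2\delta_\lambda S_{\lambda^+}(x)$. Dividing by $\zeta(M)$ proves (4).

For the equality statement, consider the finitely many polynomials $M\mapsto f(M_{I,J})$. Exclude the zeros of those that do not vanish identically. If one of them does vanish identically, so does its derivative in the direction $M_{:,j}M_{i,:}$. This derivative is $b^{\mathsf T}\nabla f(A)c$, so $g=0$. Outside the excluded set, every term added in the inequality above is therefore zero. ∎

### 3.3. Bounds in terms of the singular value tail

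**Theorem 2 (Dimension-free oversampling bound).** *Let $r=sk$ and $\operatorname{rank}M\ge k$. Immanant sampling of shape $(s^k)$ satisfies*
$$\mathbb E\|M-\mathsf{CUR}\|_F^2\le\Bigl(1+\frac{k^2}r\Bigr)^2\sum_{i>k}\sigma_i^2.$$
*In particular, some pair $(I,J)$ satisfies this bound. The error factor of the scheme is exactly $(1+k^2/r)^2$.*

*Proof.* In a tableau of shape $\lambda^+$, the box in row $k+1$ has an entry $i>k$. Removing it leaves a tableau of shape $\lambda$, which together with $i$ determines the original tableau. Hence
$$S_{\lambda^+}(x)\le S_\lambda(x)\sum_{i>k}x_i,$$
and the bound follows from Theorem 1.

Now multiply $x_1,\dots,x_k$ by a common factor tending to infinity. The dominant tableaux have row $j$ filled with $j$ for every $j\le k$, so $S_{\lambda^+}/S_\lambda\to\sum_{i>k}x_i$. Since (4) is an equality on a dense set, the factor cannot be reduced. ∎

For moderate $r$, a taller rectangle gives a better bound. We use a result of Khare and Tao [18, Proposition 1.11 of the arXiv version]: if $\mu\supseteq\nu$ are partitions with at most $N$ parts, then $S_\mu/S_\nu$ is nondecreasing in each variable on $(0,\infty)^N$.

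**Proposition 4 (Taller rectangles).** *Let $\ell>k$ and $\operatorname{rank}M\ge\ell$. Immanant sampling of shape $(s^\ell)$ satisfies*
$$\mathbb E\|M-\mathsf{CUR}\|_F^2\le\frac{(s+\ell)^2}{s\,(s+\ell-k)}\sum_{i>k}x_i.$$

*Proof.* If $\operatorname{rank}M=\ell$, the error is zero by Theorem 1. Otherwise, keep only the nonzero $x_i$, and put $h=\ell-k$ and $y=(x_i)_{i>k}$. Sending $x_1,\dots,x_k$ to infinity as above and using monotonicity gives
$$\frac{S_{(s^\ell,1)}(x)}{S_{(s^\ell)}(x)}\le\frac{S_{(s^h,1)}(y)}{S_{(s^h)}(y)}.$$

Let $Y=\operatorname{diag}(y)$. Sum (3), for the shape $(s^h)$, over all matrices $X=Y_{(I,i),(I,i)}$. By (F3), $\sum_If(Y_{I,I})=\delta_{(s^h)}S_{(s^h)}(y)$. The terms $b^{\mathsf T}\nabla f(A)c$ sum to the derivative of this expression in the direction $Y^2$. Evaluating the right side by (F3) and cancelling $\delta_{(s^h)}$, we obtain
$$S_{(s^h)}(y)\sum_iy_i-\frac1s\sum_iy_i^2\,\frac{\partial S_{(s^h)}}{\partial y_i}(y)=\Bigl(1+\frac hs\Bigr)S_{(s^h,1)}(y).$$
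The partial derivatives are nonnegative. Thus $S_{(s^h,1)}(y)/S_{(s^h)}(y)\le\frac s{s+h}\sum_iy_i$, and Theorem 1 gives the result. ∎

For $\ell=2k$ and $r=2sk$, the factor is
$$\frac{s}{s+k}+\frac{4k}{s}<1+\frac{8k^2}{r}.$$
It is below the determinantal value $4k$ already at $s=2$.

## 4. Lower bounds for local schemes

In this section $r$ and $r'$ are arbitrary positive integers, and $q=\min(r,r')$.

**Definition 4 (Effective rank).** A local scheme has *effective rank at most $k$* if every $A$ with $w(A)>0$ satisfies
$$\operatorname{rank}U(A)\le k\qquad\text{or}\qquad\sum_{a=1}^r\bigl|(AU(A))_{aa}\bigr|\le k.$$

This covers every scheme with $k$ columns, pseudoinverses truncated to rank $k$, and averages of $k\times k$ skeletons inside $A$. By Proposition 1, it also covers immanant sampling of shape $(s^k)$.

**Theorem 3 (Lower bound for local schemes).** *Every $r\times r'$ local scheme of effective rank at most $k$ has error factor*
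$$\kappa\ge\Bigl(1+\vartheta\,\frac{k^2}q\Bigr)^2,\qquad\vartheta=\max\Bigl\{\frac{k+1}{2k},\;1-\frac{2k}{\sqrt q}\Bigr\}.$$
*If $q=k$, then $\kappa\ge(k+1)^2$. The same bounds hold if the scheme samples only tuples without repeated indices.*

The proof exploits the fact that the intersection does not reveal how often each row and column occurs in $M$. A local scheme has to estimate these multiplicities from its sample. Section 4.1 brings the normalisation factor into a standard form, Section 4.2 extracts the estimation problem, and Section 4.3 bounds its error. We assume $\kappa<\infty$ throughout.

### 4.1. Weighted matrices and the normalisation factor

A *weighted matrix* $\mathbf M=(M,\alpha,\beta)$ has positive row weights $\alpha_i$ and positive column weights $\beta_j$. Let $x(\mathbf M)$ be the squared singular values of $\operatorname{diag}(\alpha)^{1/2}M\operatorname{diag}(\beta)^{1/2}$, and let $\|\mathbf M\|^2$ be their sum. Write $\alpha_I=\prod_a\alpha_{I_a}$, define $\beta_J$ likewise, and put
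$$\zeta(\mathbf M)=\sum_{I,J}\alpha_I\beta_J\,w(M_{I,J}).$$
Then, with terms of weight zero omitted,
$$\sum_{I,J}\alpha_I\beta_J\,w(M_{I,J})\sum_{i,j}\alpha_i\beta_j\,(M-\mathsf{CUR})_{ij}^2\le\kappa\,\zeta(\mathbf M)\sum_{i>k}x_i(\mathbf M).\tag{5}$$

For integer weights, this is the definition of $\kappa$ applied to the matrix in which row $i$ occurs $\alpha_i$ times and column $j$ occurs $\beta_j$ times. Homogeneity and continuity extend it to all positive weights.

If repeated indices are forbidden, use the multiplicities $L\alpha$ and $L\beta$. A pair $(I,J)$ then has $(1+o(1))L^{r+r'}\alpha_I\beta_J$ admissible lifts, and $L\to\infty$ gives (5) again. From here on we use the error bound only through (5).

The next lemma shows that adding a diagonal block of bounded norm makes $\zeta$ depend only on the singular values, in the limit.

**Lemma 1 (Padding).** *There are weighted matrices $\mathbf K_t$ of bounded norm, numbers $z_t>0$, and a nonzero symmetric polynomial $Q$ in $k+1$ variables, of degree at most $q$, such that*
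$$\lim_{t\to\infty}\frac{\zeta(\mathbf M\oplus\mathbf K_t)}{z_t}=Q(x(\mathbf M))$$
*for every weighted $(k+1)\times(k+1)$ matrix $\mathbf M$.*

*Proof.* We proceed in three steps.

*Step 1: expansion in graphs.* A monomial $\prod A_{ae}^{H_{ae}}$ of $w$ defines a bipartite multigraph $H$ with $r$ row vertices and $r'$ column vertices. For any bipartite multigraph $H$, put
$$\hom(H,\mathbf M)=\sum_{I,J}\alpha_I\beta_J\prod_{a,e}M_{I_a,J_e}^{H_{ae}},$$
where $I$ and $J$ range over all labellings of its row and column vertices. These homomorphism numbers (cf. [19]) are multiplicative over the components of $H$. For connected $H$, including a single vertex, they are additive over direct sums.

A connected graph with all degrees equal to two is a cycle, possibly a double edge. If it has $h$ vertices on each side, its homomorphism number is $p_h(\mathbf M)=\sum_ix_i(\mathbf M)^h$.

Let $H_1,\dots,H_N$ be the other components that occur, up to isomorphisms preserving the two sides. Put $u(\mathbf M)=(\hom(H_l,\mathbf M))_{l\le N}$ and $p=(p_1,\dots,p_q)$. Then
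$$\zeta(\mathbf M)=F(u(\mathbf M),p(\mathbf M))$$
for a polynomial $F$, which is nonzero because $\zeta\not\equiv0$. If $p_h$ is assigned degree $h$, then $F$ has degree at most $q$ in $p$.

*Step 2: no nonzero linear functional is bounded on $\mathcal U=\{u(\mathbf K):\|\mathbf K\|\le1\}$.* Let $\phi=\sum_lv_l\hom(H_l,\cdot)$, and fix $l$ with $v_l\ne0$. Regard $\phi$ as a polynomial in the entries and weights of an $r\times r'$ weighted matrix. An injective labelling of $H_l$ produces a monomial that is squarefree in the weights and determines $H_l$ up to isomorphism. This monomial therefore occurs in $\phi$.

Some vertex of $H_l$ has degree $D\ne2$. By symmetry, suppose it is the row vertex labelled $i$. Multiply row $i$ by $\gamma>0$ and its weight by $\gamma^{-2}$. The norm is unchanged, and $\phi$ becomes a Laurent polynomial in $\gamma$.

The coefficient of $\gamma^{D-2}$ is a nonzero polynomial in the entries and weights. It is therefore nonzero at some point of the open set $\|\mathbf K\|<1$. At that point $\phi$ is unbounded in $\gamma$.

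*Step 3: removing the dependence on $u$.* Suppose $N\ge1$. By Step 2 and compactness of the unit sphere, for each $t\ge1$ there is a finite set $\mathcal U_t\subset\mathcal U$ with
$$\max_{u\in\mathcal U_t}|v^{\mathsf T}u|>t\quad\text{for all unit vectors }v.$$
Let $B_t$ be an $N\times N$ matrix of maximal volume with columns in $\mathcal U_t$. By Cramer's rule, each $u\in\mathcal U_t$ equals $B_t\xi$ for some $\xi$ with $\|\xi\|_\infty\le1$. Hence $\|B_t^{\mathsf T}v\|_1>t$ for all unit $v$, and so $B_t^{-1}\to0$.

Let $L=\deg F$, and consider the grid $\{1,\dots,L+1\}^N$. For each grid point $\xi$, additivity gives $B_t\xi=u(\mathbf K)$ for a direct sum $\mathbf K$ with $\|\mathbf K\|^2\le N(L+1)$.

Choose the grid point $\xi_t$ that maximises the Euclidean norm of the coefficient vector of $F(B_t\xi,\cdot)$. Let $z_t$ be this maximum and $\mathbf K_t$ the corresponding direct sum. A polynomial of degree at most $L$ is determined by its values on the grid. Thus $z_t>0$, and the polynomials
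$$G_t(\xi,p)=z_t^{-1}F\bigl(B_t(\xi_t+\xi),p\bigr)$$
have bounded coefficients.

Pass to a subsequence along which $G_t\to G$ and $p(\mathbf K_t)\to p_*$. The coefficient vector of $G(0,\cdot)$ has norm one. For every weighted $\mathbf M$,
$$\frac{\zeta(\mathbf M\oplus\mathbf K_t)}{z_t}=G_t\bigl(B_t^{-1}u(\mathbf M),\;p(\mathbf M)+p(\mathbf K_t)\bigr)\longrightarrow\widetilde G(p(\mathbf M)),$$
where $\widetilde G(p)=G(0,p+p_*)$ is a nonzero polynomial. If $N=0$, the same conclusion holds with $\widetilde G=F$ and no padding.

The first $q$ power sums in $q$ variables are algebraically independent. Hence some diagonal matrix $\mathbf K_0$ has $\widetilde G(p(\mathbf K_0))\ne0$. Replace $\mathbf K_t$ by $\mathbf K_0\oplus\mathbf K_t$ and set $Q(x)=\widetilde G(p(x)+p(\mathbf K_0))$. This polynomial is symmetric, has degree at most $q$, and satisfies $Q(0)\ne0$. ∎

### 4.2. Reduction to an estimation problem

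For a positive vector $\rho=(\rho_0,\dots,\rho_k)$, write $\bar\rho_j=\rho_0+\dots+\rho_j$. Given integers $d_1\ge\dots\ge d_k\ge d_{k+1}=0$, expand
$$Z(\rho)=\prod_{j=1}^k\bar\rho_j^{\,d_j-d_{j+1}}=\sum_\nu Z_\nu\,\rho^\nu.$$
Then $\mathbb P_\rho(\nu)=Z_\nu\rho^\nu/Z(\rho)$ is a probability distribution on exponent vectors $\nu=(\nu_0,\dots,\nu_k)$.

**Lemma 2 (Estimating the multiplicities).** *There are such integers with $\sum_jd_j\le q$, and nonnegative matrices $\theta(\nu,\nu')$ whose entries sum to one, with the following property. For all positive probability vectors $\rho,\rho'$ and independent $\nu\sim\mathbb P_\rho$, $\nu'\sim\mathbb P_{\rho'}$,*
$$\mathbb E\sum_{i,j=0}^k\frac{\theta_{ij}(\nu,\nu')^2}{\rho_i\rho'_j}\le\kappa.\tag{6}$$

*Proof.* We apply (5) to a padded tridiagonal matrix.

*Step 1: the test matrix.* Let $\mathbf e_0,\dots,\mathbf e_k$ be the standard basis of $\mathbb R^{k+1}$. Put $g_j=\mathbf e_{j-1}-\mathbf e_j$ for $1\le j\le k$, and $g_{k+1}=\mathbf e_k$. For large $T$, define
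$$M=\sum_{j=1}^{k+1}T_j\,g_jg_j^{\mathsf T},\qquad T_j=T^{(q+1)^{k+1-j}}.$$
The dual basis of $(g_j)$ is $v_j=\mathbf e_0+\dots+\mathbf e_{j-1}$, so $M^{-1}=\sum_jT_j^{-1}v_jv_j^{\mathsf T}$. Its largest entry is $\|M^{-1}\|_{\max}=\sum_jT_j^{-1}\sim1/T$.

Give $M$ arbitrary weights $\alpha,\beta$, and put $\rho_i=1/\alpha_i$ and $\rho_j'=1/\beta_j$. By Cauchy–Binet, the $\alpha$-weighted Gram determinant of $g_1,\dots,g_j$ is
$$\Gamma_j(\alpha)=\alpha_0\cdots\alpha_j\,\bar\rho_j\quad(j\le k),\qquad\Gamma_{k+1}(\alpha)=\alpha_0\cdots\alpha_k.$$
The $j$-th compound of $\operatorname{diag}(\alpha)^{1/2}M\operatorname{diag}(\beta)^{1/2}$ has squared spectral norm $x_1\cdots x_j$. After division by $T_1\cdots T_j$, it converges to the rank-one matrix formed from the weighted wedge products of $g_1,\dots,g_j$. Therefore, as $T\to\infty$,
$$\frac{x_1\cdots x_j}{(T_1\cdots T_j)^2}\to\Gamma_j(\alpha)\Gamma_j(\beta),\qquad\frac{x_{k+1}}{T^2}\to\frac1{\bar\rho_k\,\bar\rho_k'}.\tag{7}$$

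Let $a_*x^\mu$ be the lexicographically leading term of $Q$. Symmetry gives $\mu_1\ge\dots\ge\mu_{k+1}$. Since $\deg Q\le q$, the choice of the $T_j$ makes this term dominant as $T\to\infty$. Also $a_*>0$, because $Q(x(\mathbf M))\ge0$.

Put $d_j=\mu_j-\mu_{k+1}$, so that $\sum_jd_j\le q$. By (7), for a fixed exponent vector $y_*$,
$$\frac{Q(x(\mathbf M))}{a_*\prod_jT_j^{2\mu_j}}\to\alpha^{y_*}\beta^{y_*}Z(\rho)Z(\rho').\tag{8}$$

*Step 2: a constraint on the error.* Apply the scheme to $\mathbf M\oplus\mathbf K_t$. Let $\widehat M$ be the leading $(k+1)\times(k+1)$ block of $\mathsf{CUR}$, and put $E=M-\widehat M$. We claim that
$$\|M^{-1}\|_{\max}\sum_{i,j}|E_{ij}|\ge1.\tag{9}$$

If $\operatorname{rank}U\le k$, then $\widehat Mv=0$ for some $v\ne0$. Thus $M^{-1}Ev=v$, and taking maximum norms gives (9).

Otherwise the second condition of Definition 4 holds. Because the padded matrix is block diagonal, $\operatorname{tr}(M^{-1}\widehat M)$ is the sum of $(AU)_{aa}$ over the positions $a$ for which $I_a$ is a row of $M$. This sum is at most $k$. Hence $\operatorname{tr}(M^{-1}E)\ge1$, which also gives (9).

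*Step 3: passing to the limit.* Group the pairs $(I,J)$ by the vectors $y,y'$ that count how often each row and column of $M$ occurs in them. Then
$$\zeta(\mathbf M\oplus\mathbf K_t)=\sum_{y,y'}W_{y,y'}\,\alpha^y\beta^{y'},\qquad W_{y,y'}\ge0.$$
Within a group, the conditional distribution of $(I,J)$ does not depend on $\alpha,\beta$. For a given pair, neither does $E$.

Let $\theta_{ij}(y,y')$ be the conditional mean of $|E_{ij}|/\sum_{i',j'}|E_{i'j'}|$. For groups of weight zero, choose any nonnegative matrix with entry sum one. In (5), discard the error outside the leading block, and apply (9) and Jensen's inequality. This gives
$$\sum_{y,y'}W_{y,y'}\,\alpha^y\beta^{y'}\sum_{i,j}\frac{\theta_{ij}(y,y')^2}{\rho_i\rho_j'}\le\kappa\,\|M^{-1}\|_{\max}^2\bigl(x_{k+1}(\mathbf M)+\|\mathbf K_t\|^2\bigr)\sum_{y,y'}W_{y,y'}\,\alpha^y\beta^{y'}.$$

Divide by $z_ta_*\prod_jT_j^{2\mu_j}$. Let $t\to\infty$ and then $T\to\infty$, along subsequences on which the finitely many matrices $\theta(y,y')$ converge. These subsequences do not depend on $\alpha,\beta$.

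Pointwise convergence of polynomials of bounded degree on an open set implies convergence of their coefficients. By Lemma 1 and (8), the normalised $W_{y,y'}$ therefore tend to $Z_\nu Z_{\nu'}$, where $\nu=y_*-y$ and $\nu'=y_*-y'$. When $\rho$ and $\rho'$ are probability vectors, (7) shows that $\|M^{-1}\|_{\max}^2(x_{k+1}+\|\mathbf K_t\|^2)\to1$. This proves (6). ∎

The left side of (6) is one plus the expected $\chi^2$ error of $\theta$ as an estimate of $\rho\rho'^{\mathsf T}$.

### 4.3. Error of the estimation problem

We average (6) over a prior distribution. This follows the classical Bayesian treatment of the multinomial distribution under $\chi^2$ loss; see Olkin and Sobel [20].

*Proof of Theorem 3.* Parametrise the probability vector $\rho$ by $\eta_l=\rho_l/\bar\rho_l\in(0,1)$ for $1\le l\le k$, and put $\eta_0=1$. Then $\bar\rho_i=\prod_{l>i}(1-\eta_l)$ and $\rho_i=\eta_i\bar\rho_i$. Hence
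$$\mathbb P_\rho(\nu)=Z_\nu\prod_{l=1}^k\eta_l^{\nu_l}(1-\eta_l)^{h_l},\qquad h_l=d_l-\sum_{i\ge l}\nu_i.$$
Here $h_l\ge0$ whenever $Z_\nu>0$, because $\rho_l,\dots,\rho_k$ occur in only $d_l$ of the linear factors of $Z$.

Give the $\eta_l$ independent $\operatorname{Beta}(1,b_l)$ priors with $b_l\ge1$. Given $\nu$, they are independent with distributions $\operatorname{Beta}(\nu_l+1,h_l+b_l)$. Put
$$\tau_l=d_l+b_l-\sum_{i>l}\nu_i,\qquad\gamma_l=1-\frac{\nu_l+1}{\tau_l}\in[0,1],\qquad\Pi_i=\prod_{l>i}\gamma_l.$$
The inverse moments of the beta distribution are
$$\mathbb E[1/\eta_l\mid\nu]=\tau_l/\nu_l,\qquad\mathbb E[1/(1-\eta_l)\mid\nu]=1/\gamma_l,$$
with the value $\infty$ allowed. The numbers $\omega_i=1/\mathbb E[1/\rho_i\mid\nu]$ are therefore
$$\omega_0=\Pi_0,\qquad\omega_i=\frac{\nu_i}{\tau_i}\,\Pi_i=\Pi_i-\Pi_{i-1}-\frac{\Pi_i}{\tau_i}\quad(i\ge1).$$
Their sum telescopes to
$$\Omega(\nu)=1-\sum_{i=1}^k\frac{\Pi_i}{\tau_i}.$$

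Give $\rho'$ an independent copy of the same prior. Conditional on $(\nu,\nu')$, the sum in (6) has mean $\sum_{i,j}\theta_{ij}^2/(\omega_i\omega_j')$, where terms with $\theta_{ij}=0$ are omitted. By Cauchy–Schwarz, this is at least $1/(\Omega(\nu)\Omega(\nu'))$. Taking expectations gives
$$\sqrt\kappa\ge\mathbb E[1/\Omega(\nu)].\tag{10}$$
We use two choices of the $b_l$.

*First choice.* Fix $j\le k$. Take $b_l=1$ for $l<j$, and $b_l=1+d_j-d_l+l-j$ for $l\ge j$. For $l>j$ we then have $\tau_{l-1}=\tau_l-\nu_l-1$, so $\gamma_l=\tau_{l-1}/\tau_l$. Thus, for every $i\ge j$,
$$\frac{\Pi_i}{\tau_i}=\frac1{\tau_k}=\frac1{d_j+k-j+1}.$$
It follows that $\Omega\le d_j/(d_j+k-j+1)$. Since $\kappa$ is finite, (10) gives $d_j\ge1$ and
$$(\sqrt\kappa-1)\,d_j\ge k-j+1.\tag{11}$$
Summing over $j$ yields $\sqrt\kappa-1\ge k(k+1)/(2q)$.

If $q=k$, all the $d_j$ equal one. Then (11) with $j=1$ gives $\kappa\ge(k+1)^2$.

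*Second choice.* We may assume $q>4k^2$, since otherwise $1-2k/\sqrt q\le0$. Take $b_l=b=\sqrt q$ for all $l$, so that $b\le\tau_l\le d_l+b$.

The posterior mean of $\eta_l$ is $(\nu_l+1)/(\tau_l+1)$, and its expectation is the prior mean $1/(b+1)$. Since $(\tau_l+1)/\tau_l\le(b+1)/b$, we get $\mathbb E(1-\gamma_l)\le1/b$. Hence $\mathbb E\,\Pi_i\ge1-k/b$. Using $1/\Omega\ge1+\sum_i\Pi_i/\tau_i$ in (10), we conclude that
$$\sqrt\kappa-1\ge\Bigl(1-\frac kb\Bigr)\sum_{i=1}^k\frac1{d_i+b}\ge\Bigl(1-\frac kb\Bigr)\frac{k^2}{q+kb}\ge\Bigl(1-\frac{2k}{\sqrt q}\Bigr)\frac{k^2}q.\qquad∎$$

Together, Theorems 2 and 3 answer the question of Section 1.1.

**Corollary 1 (Optimal amount of oversampling).** *For $0<\varepsilon\le1$, let $r(k,\varepsilon)$ be the least $r$ for which some $r\times r$ local scheme of effective rank at most $k$ has error factor at most $1+\varepsilon$. Then, uniformly in $k$,*
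$$r(k,\varepsilon)=\bigl(2+O(\sqrt\varepsilon)\bigr)\frac{k^2}\varepsilon.$$
*For $k=1$ and every $r$, the least error factor in this class is exactly $(1+1/r)^2$. It is attained by sampling with the squared permanent.*

*Proof.* Put $\eta=\sqrt{1+\varepsilon}-1$, so that $1/\eta=2/\varepsilon+O(1)$. Theorem 2 gives $r(k,\varepsilon)\le k\lceil k/\eta\rceil$. Theorem 3 first gives $r(k,\varepsilon)\ge k^2/(2\eta)$. Inserting this in $\vartheta$ gives $r(k,\varepsilon)\ge(1-2\sqrt{2\eta})\,k^2/\eta$. For $k=1$ we have $\vartheta=1$, so the two theorems agree. ∎

The case $q=k$ of Theorem 3 explains the appearance of $m$ in (1). With $k$ columns, no other polynomial weight and no other function of the intersection can give a dimension-free gain.

**Remarks.**

- The middle factor (2) satisfies $\operatorname{tr}(AU)=k$, but its algebraic rank can exceed $k$ when $s>1$.
- Direct evaluation of (2) costs $O(r\cdot r!)$ operations, independently of $m$ and $n$. For $k=1$ it involves permanents, which are #P-hard to compute [21]. We do not claim an algorithm that is polynomial in $r$.
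- Theorem 3 does not cover non-polynomial weights or schemes of larger effective rank, such as those of Proposition 4. Whether these can reach the size $O(k/\varepsilon)$ of the non-local method in [8] remains open.
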